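# Simplicity bias and the critical law of sparse deep-layered machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every node of a deep-layered Boolean machine reads the whole layer below, the probability of an output depends on its Hamming weight alone. Such a machine cannot tell a simple function from a random one of equal weight. We show that sparse machines undergo a sharp transition at mean fan-in two. Below it, the non-constant outputs obey a coding theorem, however deep the machine: minus the log probability of a function is its layered circuit size, up to logarithmic corrections. From two upward, the Hamming-weight symmetry returns as the machine grows. At the transition, which includes the uniformly random circuit of two-input gates, we find the limiting distribution for every relation between depth and width. It is universal, and its crossover depth is the square root of the width.

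---

A learning machine can generalize only if it prefers some functions to others before it sees any data. Experiments suggest that deep networks, like many input-output maps, prefer functions with short descriptions [1, 2]. To isolate the role of composition, Fink [3] solved a machine in which every node applies a uniformly random Boolean function to the entire layer below. Depth drives its output to a constant, but the non-constant outputs, which he calls the bulk, first settle into a highly nonuniform distribution. That distribution depends only on Hamming weight. The function that returns its first argument is exactly as likely as a random truth table with as many 1s.

Sparse layered machines are the annealed form of the Kauffman model. Derrida and Pomeau [4] located their transition by following two trajectories, Flyvbjerg [5] introduced the freezing process that we use below, and Bastolla and Parisi [6] studied two trajectories at finite width. Nahum and Roy [7] recently followed several trajectories at once, using mean-field and renormalization-group methods. Distributions over whole functions have been found at infinite width for particular gates [8–10]. Bounds relating probability to complexity are known for random And/Or trees [11, 12], where the size of the formula is itself random. To our knowledge, the bulk of a sparse machine has not been determined before, even for two-input gates.

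We keep the uniformly random local functions of [3] and thin out the wiring. Hamming-weight symmetry and simplicity bias then turn out to be two phases of one model. At their boundary we obtain the output distribution exactly, as the output of a branching and merging circuit driven by a one-dimensional diffusion.

The difficulty is that the bulk is a rare event, and at great depth an exponentially rare one. Ordinary large-width approximations have errors far greater than the probabilities we want. We overcome this with a monotonicity property of the two-input problem that holds at every depth, together with identities that extend it to the whole truth table.

## Exact distribution

The machine has $k$ arguments and layers $0,\dots,n$, each of $N\ge2$ nodes. A node in layer 0 is one of the $2k$ literals, chosen uniformly. Each higher node draws a fan-in $J$ from a fixed distribution, whose largest value is $J_{\max}\ge2$. It picks $J$ nodes of the layer below, uniformly with replacement, and applies a uniformly random Boolean function to them. All choices are independent. Let
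$$K=\mathbb E J,\qquad \chi=K/2,\qquad v=\mathbb E\binom J2,\qquad \ell=2^k .$$

The output is the function computed by a random node of layer $n$. We write $P_n(F)$ for its distribution and $B_n(F)$ for the bulk, which is $P_n$ conditioned on a non-constant output. Throughout, $F$ is non-constant and $w=w(F)$ is its Hamming weight. Limits are taken as $N,n\to\infty$ at fixed $k$, with no relation between $N$ and $n$ unless one is stated. Positive constants $c,C$ depend only on the distribution of $J$ and on any subscripts. We omit integer parts.

**Theorem 1.** *If $K\ge2$ and $w(F)=w(F')$, then $B_n(F)-B_n(F')\to0$.*

**Theorem 2.** *Let $K=2$. If $n\sqrt{v/N}\to t\in[0,\infty)$, then*
$$vn\,P_n(F)\;\longrightarrow\;\int\theta^{w}(1-\theta)^{\ell-w}\,\Lambda_t(d\theta).\tag{1}$$
*Here $\Lambda_t$ is the nonzero finite measure on $(0,1)$ given by eq. (5). It depends on neither $k$ nor the distribution of $J$. The normalized right side of (1) has a limit as $t\to\infty$, and $B_n$ converges to it whenever $n/\sqrt N\to\infty$.*

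For the third result we need two measures of complexity. A layered circuit has literals in its bottom layer, and each of its gates reads at most $J_{\max}$ nodes of the layer just below. Let $S(F)$ be the least number of nodes in a layered circuit for $F$. Let $T(F)$ be the least number when the circuit must be a tree.

**Theorem 3.** *Let $K<2$. For every $k$, every $F$ and all $N,n\ge S(F)$,*
$$\frac{c\,S(F)}{\ln N}-C\ln N\;\le\;\ln\frac1{B_n(F)}\;\le\;C\,S(F)\ln (Nk).\tag{2}$$
*Moreover $B_n$ converges to a single limit $B_\infty$, and*
$$c\,T(F)-C\;\le\;\ln\frac1{B_\infty(F)}\;\le\;C\,T(F)\ln(2k).\tag{3}$$

As an example, take a single argument, for which $T=1$. Its limiting bulk probability is at least $(2k)^{-C}$ when $K<2$, but at most $1/\binom{\ell}{\ell/2}$ when $K\ge2$.

To construct $\Lambda_t$, fix $M>0$ and run the diffusion
$$dX=-\tfrac18X^2\,d\sigma+t\sqrt X\,dW,\qquad X_0=M,\qquad 0\le\sigma\le1,\tag{4}$$
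where $W$ is Brownian motion. If $X_1>0$, grow a circuit downward from a single wire at $\sigma=1$ by two rules.

- At rate $\frac58X_\sigma$, each wire ends in a gate and is replaced by the gate's two input wires. The gate is uniform among the ten functions that depend on both inputs.
- At rate $t^2/X_\sigma$, each pair of wires merges into one.

Feed independent fair bits to the wires that reach $\sigma=0$, and let $\Theta$ be the probability that this circuit returns 1. Then
$$\int\Pi\,d\Lambda_t=\lim_{M\to\infty}\mathbb E\,[X_1\Pi(\Theta)]\tag{5}$$
for every polynomial $\Pi$ that vanishes at 0 and 1. We prove below that the limit exists. The diffusion is familiar from logistic branching and critical epidemics [13, 14], and the wiring is a version of the ancestral selection graph [15].

## Two inputs

Take two states of layer 0, and let $D_j$ be the number of nodes of layer $j$ on which they disagree. A node that sees different inputs gives different outputs with probability $1/2$. Hence [4]
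$$D_{j+1}\sim\mathrm{Bin}\big(N,f(D_j/N)\big),\qquad f(d)=\tfrac12\big(1-\mathbb E(1-d)^J\big).\tag{6}$$
The map $f$ is increasing and concave, and $\chi d-vd^2/2\le f(d)\le\chi d-cd^2$.

When $D_0=D$, the two outputs differ with probability $u_n(D)=\mathbb E_DD_n/N$. Define
$$U_n=u_n(N),\qquad \phi_n=u_n/U_n,\qquad \rho_n=u_{n+1}/u_n .$$
The Bernstein polynomial of an increasing concave sequence is increasing and concave. So by induction $u_n$ is increasing and concave, with $u_n(0)=0$. Extended by linear interpolation, it is subadditive and satisfies
$$|u_n(D')/u_n(D)-1|\le|D'/D-1|.\tag{7}$$
Since complementary inputs give $D_0=N$, the total bulk probability lies between $U_n$ and $\ell U_n$.

The key property is that $\rho_n(D)$ is nonincreasing in $D\ge1$, which we show by a total-positivity argument [16]. It holds for $\rho_0=f(d)/d$, where $d=D/N$. Next, $\rho_{n+1}(D)$ is the average of $\rho_n(D')$ with weights proportional to
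$$\binom N{D'}\,u_n(D')\left(\frac{f(d)}{1-f(d)}\right)^{D'} .$$
Raising $D$ tilts these weights toward larger $D'$, which cannot raise the average. This completes the induction. Since an average lies between the extremes, and $\phi_{n+1}/\phi_n=\rho_n/\rho_n(N)$,
$$f(1)\le\rho_n(N)\le\rho_{n+1}(N)\le\rho_{n+1}(1)\le\rho_n(1)\le\chi,\qquad \phi_n\le\phi_{n+1}.\tag{8}$$
Thus the decay of $U_n$ can only slow down, and estimates at modest depth carry over to all greater depths.

For $K>2$, the map $f$ has a fixed point $d_*>0$ that attracts $(0,1]$. If $D_0\ge\eta N$ for a fixed $\eta>0$, we can make $\mathbb E|D_j/N-d_*|$ as small as we like by taking $j$ and then $N$ large. Applying (7) to $u_n(D_0)=\mathbb E\,u_{n-j}(D_j)$ gives $\phi_n(\eta N)\to1$.

For $K=2$, let $N$ be large and set
$$L=\sqrt{N/v},\qquad m=\min(n,L).$$
Jensen's inequality gives $v\ge1$ and $U_{j+1}\le U_j-cU_j^2$, so $U_j\le C/j$. For $j\le L$, start the chain at $D_0=N/(2vj)$. Since $\mathbb ED_i^2\le D_0^2+iD_0$,
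$$\mathbb ED_j\ge D_0-\frac{vj}{2N}\,(D_0^2+jD_0)\ge\frac{D_0}4 ,$$
so $U_j\ge c/j$. By (8), $\rho_n(N)\ge(U_m/U_{m/2})^{2/m}$. Altogether,
$$U_n\le C/n,\qquad U_m\ge c/m,\qquad U_{n+j}\ge e^{-Cj/m}U_n.\tag{9}$$
Markov's inequality gives $U_{n+j}=\mathbb E_Nu_n(D_j)\le u_n(D)+CU_nN/(jD)$. Choosing $j=\sqrt{mN/D}$, we find
$$1-\phi_n(D)\le C\sqrt{N/(mD)}.\tag{10}$$
In particular $\phi_n(\eta N)\to1$ here too.

We also need a survival bound for $K=2$. Since $f(d)\le\min(d,1/2)$, concavity of the logarithm gives $\mathbb E_Dz^{D_1}\ge((1+z)/2)^{2D}$ for $0\le z\le1$. The $j$th iterate of $z\mapsto((1+z)/2)^2$ from 0 is at least $1-4/j$. Therefore
$$\mathbb P_D(D_j>0)\le4D/j.\tag{11}$$
With (9) this gives $\mathbb P_N(D_{2j}>0)\le CN/j^2$. So the bulk probability is of order $1/n$ up to depth $L$, and thereafter decays exponentially in $n/L$.

For $K<2$, let $d_j$ be the $j$th iterate of $f$ from 1. Our bounds on $f$ show that $\chi^j/d_j$ increases to a finite limit $\kappa$. For fixed $j$ we have $\rho_j(N)\to d_{j+1}/d_j$, so (8) forces $\rho_n(N)\to\chi$. Since $U_{n+j}/U_n=\mathbb E_N\phi_n(D_j)$, eq. (7) gives $\phi_n(Nd_j)\to\chi^j$. As $\phi_n(Nd)/d$ is monotone in $d$,
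$$\frac{U_{n+j}}{U_n}\to\chi^j,\qquad \limsup_{N,n\to\infty}|\phi_n(Nd)-\kappa d|=o(d)\quad\text{as }d\to0.\tag{12}$$

## Hamming-weight symmetry

Let $G:\{0,1\}^N\to\{0,1\}$ be the function computed by $n\ge1$ random layers, and let $\theta_n$ be the fraction of 1s in its truth table. This is the normalized Hamming weight of a machine with as many arguments as nodes per layer, as in [3]. We first show that $G$ has nearly the same average $\theta^Q$ on any given subcube $Q$ with many free coordinates.

Negating a set of arguments of $G$ preserves both its distribution and $\theta_n$. Averaging over all such negations gives $\mathbb E[\theta^Q\mid\theta_n]=\theta_n$. Now draw $\xi,\xi'$ from $Q$ and $\zeta,\zeta'$ from the whole cube, uniformly and independently. With $|\cdot|$ denoting Hamming distance,
$$\mathbb E(\theta^Q-\theta_n)^2=\mathbb E\Big[u_n(|\xi-\zeta|)-\tfrac12u_n(|\xi-\xi'|)-\tfrac12u_n(|\zeta-\zeta'|)\Big].$$
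If $Q$ has at least $D$ free coordinates, each distance is at least $D/4$ except with probability $4/D$. Expand any polynomial $\Pi$ in several such averages about $\theta_n$. The linear terms have mean zero, leaving
$$\big|\mathbb E\,\Pi(\theta^{Q_1},\theta^{Q_2},\dots)-\mathbb E\,\Pi(\theta_n,\theta_n,\dots)\big|\le C_\Pi U_n\Big(1-\phi_n(D/4)+\frac4D\Big).\tag{13}$$

The lowest layers of the machine supply these subcubes. For fixed $h$, the law of large numbers shows inductively that the empirical distribution of the functions in layer $h$ tends to $p_h$, the output distribution of the same machine wired as a tree. The distribution $p_k$ gives positive probability to the constant 0, and to the indicator $1_x$ of each input $x$.

Given layer $k-1$, the nodes of layer $k$ are independent. So for some $\eta>0$, with probability tending to one, we can generate each of them as follows. For each $x$, with probability $2\eta$ the node is labelled $x$ and tosses a fair coin to choose between $0$ and $1_x$. Otherwise it draws from the remainder of its distribution. With probability tending to one, every label is used at least $\eta N$ times.

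Condition on everything up to layer $k$ except the coins. The $\ell$ states of layer $k$ are then independent, and the state for input $x$ is uniform on a subcube $Q_x$ with at least $\eta N$ free coordinates. Given the $n$ layers above, the output bits are independent with means $\theta^{Q_x}$.

For $K\ge2$ we can now apply (13). The exceptional events contribute only $o(U_n)$, since $F$ has conditional probability at most $U_n$ whatever happens below. Hence
$$P_{n+k}(F)=\mathbb E\big[\theta_n^w(1-\theta_n)^{\ell-w}\big]+o(U_n).\tag{14}$$
The bulk probability is at least $U_{n+k}\ge f(1)^kU_n$, which proves Theorem 1.

## Finite-depth crossover

To find the distribution of $\theta_n$, we strip the constants out of the machine. Declare some nodes of a layer *live* and give the rest fixed values. A higher node is *frozen* if its table becomes constant when we substitute the values of its frozen or fixed inputs. Otherwise it is live. For this purpose, repeated inputs count as separate variables.

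If $i$ inputs are live, the reduced table is uniform among the $2^{2^i}$ possibilities. So when a fraction $r$ of the layer below is live, a node is live with exactly $i$ live inputs with probability
$$g_i(r)=\mathbb E\Big[\binom Ji r^i(1-r)^{J-i}\Big]\big(1-2^{1-2^i}\big).$$
Let $g=\sum_i g_i$, let $R_j$ be the number of live nodes in layer $j$, and let $r_j=R_j/N$. Comparing the last factor with $i/2$, we obtain
$$R_{j+1}\sim\mathrm{Bin}(N,g(r_j)),\qquad cr\le g(r)\le\chi r,\qquad g(r)=\chi r-\tfrac v8r^2+O(r^3).\tag{15}$$
Given the live sets of all the layers, the live nodes are wired independently. Each has $i$ live inputs with probability $g_i/g$, picks them uniformly among the live nodes below, and has a uniform non-constant reduced table.

Now let $K=2$ and $n/L\to t<\infty$. Fix a polynomial $\Pi$ that vanishes at 0 and 1, and a subcube $Q$ with $MN/(vn)$ free coordinates. By (9), (10) and (13),
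$$\limsup\;vn\,\big|\mathbb E\,\Pi(\theta_n)-\mathbb E\,\Pi(\theta^Q)\big|\le C_{\Pi,t}/\sqrt M.\tag{16}$$

Declare the free coordinates live, and put $X^N_{j/n}=vn\,r_j$. By (15), uniformly on bounded sets, the increments over one layer satisfy
$$n\,\mathbb E\,\Delta X^N\to-X^2/8,\qquad n\,\mathbb E(\Delta X^N)^2\to t^2X,\qquad n\,\mathbb E(\Delta X^N)^4\to0 .$$
These three limits imply weak convergence of a Markov chain to the corresponding diffusion, provided the diffusion is unique in law and does not explode [17]. This holds for (4) by the Yamada–Watanabe criterion [18] and the sign of the drift. Also $\mathbb ER_n^2\le R_0^2+nR_0$, so $X_1^N$ is uniformly integrable.

A frozen output has $\Pi(\theta^Q)=0$, and the output is live with conditional probability $X^N_1/(vn)$. Couple the paths so that they converge uniformly. Limit paths with $X_1=0$ carry no weight, and the others are bounded away from 0, since 0 is absorbing. Along such a path, trace the live ancestors of the output downward. In one layer:

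- A wire meets a node with two live inputs with probability $g_2/g\sim\frac78X/n$. Ten of the fourteen non-constant tables use both inputs, and the other four merely continue the wire.
- Two given wires pick the same node with probability $1/R=(t^2+o(1))/(nX)$.
- For a bounded number of wires, all other branchings, and all multiple events, have probability $O(n^{-2})$.

These are the rates in our construction of $\Theta$. They are bounded along the path, so the limiting circuit is finite and the traced circuit converges to it in distribution. Negations along wires can be absorbed into the gates, whose distribution they preserve. Therefore
$$vn\,\mathbb E\,\Pi(\theta^Q)\to\mathbb E[X_1\Pi(\Theta)].$$

By (16), every limit point of $vn\,\mathbb E\,\Pi(\theta_n)$ lies within $C_{\Pi,t}/\sqrt M$ of this value, for every $M$. So the limit in (5) exists and equals $\lim vn\,\mathbb E\,\Pi(\theta_n)$. It defines a finite measure, because $d\,\mathbb EX/d\sigma\le-(\mathbb EX)^2/8$ gives $\mathbb EX_1\le8$. The measure is nonzero by (9), since (10) gives $2\,\mathbb E[\theta_n(1-\theta_n)]\sim U_n$. With (14), this proves (1).

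## Spectral gap

It remains to treat $K=2$ and $n\gg L$. The idea is that three distinct states die out faster than two, so the lower layers choose the output and the upper layers only transmit it.

We first show that the transmission settles down. For $n\ge2L$,
$$c\min(1,D/L)\le\phi_n(D)\le C\min(1,D/L).\tag{17}$$
The lower bound comes from (10) and concavity. The upper bound comes from $u_n(D)\le\mathbb P_D(D_L>0)\,U_{n-L}$, with (9) and (11).

The terms $\ln(\rho_j(1)/\rho_j(N))$ are the increments of $\ln\phi_j(1)$, so by (17) their sum over $j\ge2L$ is at most $C$. They are nonincreasing by (8), so the $n$th is at most $C/n$ for $n\ge4L$. Using (8) again, for all $n'\ge n\ge4L$,
$$0\le\frac{U_{n'+h}}{U_{n'}}-\frac{U_{n+h}}{U_n}\le\frac{Ch}n.\tag{18}$$

Take $h=HL$, with $H\ge2$ fixed, and let $\gamma=\mathbb E_N\min(1,D_h/L)$. By (17), $U_{n+h}/U_n$ is within constant factors of $\gamma$. The same relation at layer $h-L$, with (9) and (11), gives $\mathbb P_N(D_h>0)\le C\gamma$.

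Call a non-constant function together with its negation a *type*, and let $Z_A$ count the nodes of type $A$ in layer $h$. Let $Y$ count the non-constant nodes that are not of the commonest type, with ties broken by a fixed rule. Let $\mathcal E$ be the event that the commonest type is that of $F$.

Replacing these $Y$ nodes by constants changes the output with probability at most $\ell u_n(Y)$. Afterward, the output is either constant or of the commonest type. So if $D_h$ is the distance between two inputs that $F$ separates,
$$\Big|\frac{2P_{n+h}(F)}{U_n}-\mathbb E[\phi_n(D_h);\mathcal E]\Big|\le(\ell+1)\,\mathbb E\,\phi_n(Y).\tag{19}$$
We must show that the right side is small compared with $\gamma$.

For three inputs, let $La_i$ count the nodes at which input $i$ is the odd one out. Define
$$s=a_1+a_2+a_3,\qquad q=a_1a_2+a_2a_3+a_3a_1,\qquad V_3=\frac{q}{s+2}.$$
Any two distinct types single out different members of some triple. So if $A$ is not the commonest type, then for some triple $Z_A/L$ is at most the second largest $a_i$, which is at most $\min(s,3q/s)$. Splitting at $s=\epsilon\le1$,
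$$\mathbb E\,\phi_n(Y)\le C_k\Big(\epsilon\gamma+\epsilon^{-1}\max_{\text{triples}}\mathbb E\min(1,V_3)\Big).\tag{20}$$

The counts in the next layer are multinomial. Input 1 is the odd one out with probability $\frac12(f(d_{12})+f(d_{13})-f(d_{23}))$, where the $d_{ij}$ are the fractional distances. For $s\le b$, Taylor's theorem then shows that a function $V$ with bounded first three derivatives has mean increment $\mathcal GV/L+O_b(L^{-3/2})$, where
$$\mathcal G=\tfrac12\sum_{\rm cyclic}\big[(a_2a_3-a_1s)\,\partial_1+a_1\partial_1^2\big].$$
We have $\mathcal Gq=-\frac12sq-\frac32a_1a_2a_3$ and $\mathcal Gs=\frac12(q-s^2)$. Dropping two nonpositive terms,
$$\mathcal GV_3\le\Big(-1+\frac s{(s+2)^2}\Big)V_3\le-\frac78V_3 .$$
For two inputs, let $a=D/L$ and $V_2=a/(a+\sqrt2)$. The generator is $\frac12(a\partial^2-a^2\partial)$, and
$$\mathcal GV_2=\Big(-\frac1{\sqrt2}+\frac a{(a+\sqrt2)^2}\Big)V_2\ge-\frac1{\sqrt2}V_2 .$$

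At layer $L$ we have $\mathbb EV_3\le\mathbb Es\le C$ by (9), and $\mathbb E_NV_2\ge c$ by (9) and (17). Both $s$ and $a$ are supermartingales, so from then on they exceed $b$ with probability at most $C/b$. Iterate the two inequalities up to layer $h$, discarding paths that exceed $b$. Letting $N\to\infty$ and then $b\to\infty$,
$$\limsup\mathbb E\min(1,V_3)\le Ce^{-7H/8},\qquad \liminf\gamma\ge ce^{-H/\sqrt2}.$$
Since $7/8>1/\sqrt2$, we can make (20) an arbitrarily small multiple of $\gamma$ by choosing $\epsilon$, then $H$, then $N$. This holds uniformly in $n\ge2L$.

Finally, compare the main term of (19) at depths $n'\ge n$. Because $\phi_{n'}\ge\phi_n$, dropping the event $\mathcal E$ can only increase the difference. The difference is therefore at most
$$\frac{\mathbb E\,u_{n'+h}(D_0)}{U_{n'}}-\frac{\mathbb E\,u_{n+h}(D_0)}{U_n}\le\frac{Ch}n+o(1),$$
by (10) and (18), since $D_0$ is binomial with mean at least $N/k$. Eq. (18) also controls the normalization $U_{n+h}/U_n$, which is bounded below for fixed $H$.

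So for each $\delta>0$ there is a $t_0$ such that, for large $N$, the ratio $P_n(F)/U_n$ varies by at most $\delta$ over all $n\ge t_0L$. These ratios sum to at least 1, so the same is true of $B_n(F)$. Comparing any such depth with $n=tL$ completes the proof of Theorem 2.

## Simplicity bias

Now let $K<2$. We start by showing that the bulk converges.

Fix a layer $h$. The states that different inputs produce there differ only by flipping all the nodes of certain types. So the output is determined by a function $\Gamma$ of one flip variable per type. A mixed second difference of $\Gamma$ in the variables $A$ and $A'$ is an integer, and its mean square is
$$2\big[u_n(Z_A)+u_n(Z_{A'})-u_n(Z_A+Z_{A'})\big].$$
If all of these differences vanish, then $\Gamma$ is real-affine and Boolean, so it depends on at most one variable. In that case the output has type $A$ exactly when flipping $A$ changes $\Gamma$.

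Hence, for $A$ the type of $F$, $2P_{n+h}(F)$ equals $\mathbb E\,u_n(Z_A)$ up to $C_k$ times the sum of these mean squares. We know that $Z_A/N\to2p_h(F)$, and that the non-constant fractions total at most $\chi^h$ by (15). So (12) gives
$$\limsup_{N,n\to\infty}\Big|\frac{P_n(F)}{U_n}-\kappa\chi^{-h}p_h(F)\Big|\to0\quad\text{as }h\to\infty .$$
Thus $\pi(F)=\lim\chi^{-h}p_h(F)$ exists, and $B_\infty=\pi/\sum\pi$. The normalization lies between $1/\kappa$ and 1.

To bound $\pi$ from below, take a smallest layered tree for $F$, of height $h$. Each of its gates appears in the tree machine with probability at least $c$, and each literal with probability $1/(2k)$. So $p_h(F)\ge(c/k)^{T(F)}$. Copying one input gives $p_{j+1}(F)\ge cp_j(F)$. Counting the nodes with exactly one non-constant input gives $p_{j+1}(F)\ge\chi(1-C\chi^j)p_j(F)$. Together these give $\pi(F)\ge cp_h(F)$.

To bound $\pi$ from above, declare all of layer 0 live. In the tree machine, a live node and its live ancestors form a layered tree, say with $\Sigma$ nodes. Deleting the unbranched stem above the highest branching, or above the only leaf, leaves $\Sigma'$ nodes. If the node computes $F$, then $T(F)\le\Sigma'$.

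For a node of layer $j$, let $\mu_j=\mathbb E[e^{\epsilon\Sigma};\text{live}]$ and $\mu'_j=\mathbb E[e^{\epsilon\Sigma'};\text{live}]$. While $\mu_j\le1$,
$$\mu_{j+1}\le e^\epsilon(\chi\mu_j+C\mu_j^2),\qquad \mu'_{j+1}\le\chi\mu'_j+C\mu_j^2 .$$
Choose a large $j_0$. Since $\Sigma$ is bounded at that height, we can take $\epsilon$ so small that $\mu_{j_0}\le2\chi^{j_0}$ and $e^\epsilon(\chi+2C\chi^{j_0})\le\chi^{3/4}$. Then $\mu_j\le C\chi^{3j/4}$, so $\chi^{-j}\mu'_j$ is bounded. Therefore $\sum_F\pi(F)e^{\epsilon T(F)}\le C$, which proves (3).

We now turn to finite width. Choose an integer $q$ with $\chi^q<f(1)^3$. By (15) there is a constant $R_*$ such that $\mathbb E[R_{j+1}^q\mid R_j]\le f(1)^3R_j^q$ whenever $R_j>R_*$. Let $\tau$ be the first layer with $R_\tau\le R_*$, or $n$ if that comes sooner. Then $\mathbb P(\tau>j)\le N^qf(1)^{3j}$, so $\mathbb Ef(1)^{-2\tau}\le N^C$.

Let $\Sigma$ now count the live nodes of layer $\tau$ and their live ancestors. If $\tau=n$, count only from the output node. The output is a function of at most $R_*$ of the counted nodes of layer $\tau$, so it can equal $F$ only if $S(F)\le\Sigma+C$. Since $U_{n-\tau}\le f(1)^{-\tau}U_n$, the Cauchy–Schwarz inequality gives
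$$B_n(F)\le N^C\,\mathbb P\big(\Sigma\ge S(F)-C\big)^{1/2}.\tag{21}$$
Similarly, because layer $\tau<n$ takes at most $2^{R_*}$ states, the total bulk probability is at most $N^CU_n$.

We need the tail of $\Sigma$. There are $\lambda_0>0$ and $\chi'<1$ such that $\mathbb E[e^{\lambda R_{j+1}}\mid R_j]\le e^{\chi'\lambda R_j}$ for $0\le\lambda\le\lambda_0$. Iterating,
$$\mathbb E\exp\Big((1-\chi')\lambda_0\sum_{j\ge i}R_j\Big)\le\exp(\lambda_0\chi'^{\,i}N).$$
Taking $i=C\ln N$, the part of $\Sigma$ above layer $i$ has an exponential tail. Taking $i=0$, we have $\sum r_j\le C$ except with probability $e^{-cN}$.

Given the $r_j$, the number of ancestors per layer is dominated by a branching process in which each line splits into $J_{\max}$ with probability at most $Cr_j$. One step multiplies the log moment generating function of a line by at most $1+Cr_j$, as long as that function is below 1. So the largest layer of ancestors has an exponential tail when $\sum r_j\le C$. It never exceeds $N$, so it has an exponential tail unconditionally. Hence $\mathbb P(\Sigma\ge x)\le Ce^{-cx/\ln N}$, and (21) gives the left side of (2).

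For the right side, plant a smallest layered circuit for $F$ in layers $0,\dots,h$. This has probability at least $(Nk)^{-CS(F)}$. Declare all of layer $h$ live, and let $\tau$ be the first later layer with $R_\tau\le1$, or $n$ if sooner. By Markov's inequality, $\sum_{h\le j<\tau}r_j\le C$ with probability at least $1/2$. From any positive count, the odds of stepping to 1 rather than 0 are $Ng/(1-g)\ge c$. So with probability at least $c$, the sum is bounded and $R_\tau\ge1$.

Given such a path, pick a live node of layer $\tau$. In each layer, a live node merely copies or negates one input with probability at least $\max(c,1-Cr_j)$. So with probability at least $c/N$, a single line of such nodes joins our node to the planted one. The output then has the type of $F$ with probability at least $u_{n-\tau}(1)\ge U_n/N$. Dividing by the bulk probability proves the right side of (2), and with it Theorem 3.

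## Comparison with direct calculation

Before the crossover, the critical law can be computed by hand. At $t=0$ wires never merge, $X_1\to8$ as $M\to\infty$, and the circuit is a Yule tree of age $5\ln(1+M/8)$. As the tree grows, $\Theta$ is a bounded martingale. So $\Lambda_0$ is 8 times the distribution of its limit, restricted to $(0,1)$.

Let $y_j=\mathbb E(2\Theta-1)^j$, which vanishes for odd $j$. As a function of age, $y_2$ starts at 0 and obeys $5\dot y_2=(1-y_2)(1-2y_2)$, so it tends to $1/2$. Eight of the ten gates are variants of AND and two are variants of XOR. Conditioning on the top gate, the limiting even moments satisfy
$$5y_j=y_j^2+4\sum_{i=0}^j\binom ji(-2)^i(\mathbb E\,\Theta^i)^2 .$$
Given the lower moments, this is a quadratic in $y_j$. At the true value the right side has slope $2y_j+8\,\mathbb E\,\Theta^j\le4$, so $y_j$ is always the smaller root. This determines $\Lambda_0$. In particular,
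$$y_4=\tfrac25,\qquad y_6=\tfrac32-\sqrt{\tfrac{112}{85}} .$$

For two-input gates and $k=2$, eq. (1) therefore gives the following limits.

| Weight $w$ | Number of functions | $nP_n(F)$ | $B_n(F)$ |
|---|---|---|---|
| 1 or 3 | 8 | $3/10$ | $1/12$ |
| 2 | 6 | $1/5$ | $1/18$ |

We can check these independently at infinite width. Suppose each of the four odd-weight types has probability $\alpha$ and each of the three weight-2 types has probability $\beta$. Enumerating pairs of inputs, one layer changes them by
$$\Delta(\alpha+\beta)=-(\alpha+\beta)^2,\qquad \Delta\beta=\alpha^2-2\alpha\beta-\tfrac74\beta^2 .$$
These are solved to leading order by $\alpha=3/(5n)$ and $\beta=2/(5n)$, in agreement with the table.

The dense machine's bulk is asymptotically flat in Hamming weight [3]. Curiously, $\Lambda_0$ agrees with the flat measure $6\,d\theta$ on all polynomials of degree at most five that vanish at 0 and 1. But it is not flat: it integrates $\theta^3(1-\theta)^3$ to $0.04348\ldots$, rather than $0.04285\ldots$.

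## Discussion

Composition can produce a true simplicity bias, and unlimited depth need not erase it. In these machines, the bias survives unlimited growth in width and depth exactly when the mean fan-in is below two. At two, the machine forgets which input is which, and its crossover comes at depth $\sqrt N$, rather than the $2^N$ of a fully connected machine.

The transition governs learning, because a training set with both labels rules out the constants and leaves only the bulk. Suppose a target has prior probability $p<1/2$, and let $\delta<1/5$. A draw from the prior, conditioned on fitting $(\ln(1/p)+3\ln(2/\delta))/\epsilon$ independent examples, has error below $\epsilon$ with probability at least $1-\delta$ [19]. So for $K<2$ and fixed accuracy, a random non-constant machine that fits the data learns $F$ from $O(S(F)\ln Nk)$ examples, at every width and depth from $S(F)$ upward. For sufficiently large machines, $O(T(F)\ln2k)$ examples suffice, however many more nodes are added.

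At $K=2$ the outcome is the opposite. In the limit (1), after $i\ge1$ ones and $j\ge1$ zeros have been seen, every new input is assigned a 1 with the same probability,
$$\frac{\int\theta^{i+1}(1-\theta)^j\,\Lambda_t(d\theta)}{\int\theta^{i}(1-\theta)^j\,\Lambda_t(d\theta)} .$$
The machine learns the frequency of the labels and nothing else.

Our results have limits. We give $\Lambda_t$ for $t>0$ by an explicit construction, but not in closed form. For $K>2$ we prove the symmetry without identifying the distribution of the weight. And our proofs rely on the concavity of $f$, which follows from the uniform choice of local functions. It would be interesting to know which other ensembles of gates share the same transition.
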